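# Certifying Sample Size Without Ground Truth in a Two-Contributor Marketplace for Bayesian Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker who sells samples from $\mathcal N(\mu,\sigma^2)$ and owns no data can only check contributors against one another. Chen, Clinton and Kandasamy showed that two contributors suffice to make honest collection a Nash equilibrium (NE). Their mechanism, however, has a more profitable equilibrium in which both fabricate everything. We show that the broker can certify how much real data was collected.

We assume a known Gaussian prior on $\mu$ and two expected-utility maximizers. They may share randomness, sample adaptively, and exchange arbitrary messages for any finite number of rounds. They have no side payments and no help from a third party. In *every* NE of our mechanism, $N$ points are sold only if at least $N$ real points were collected. Honesty is an equilibrium with the same welfare as in the earlier mechanism, and no equilibrium gives the contributors a larger total utility. When the work is split evenly, a constant-factor guarantee holds for approximate equilibria, under any common prior and any shared side information.

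We also prove that a third party dealing simulated data defeats every mechanism. Under worst-case utilities, the approximate guarantee fails for every bounded mechanism that has approximately least favorable priors.

## 1 INTRODUCTION

Real data are expensive and synthetic data are nearly free. A marketplace that pays for data therefore needs a reason to believe that what it bought was collected. When it has no trusted sample, the usual remedy is to reward contributors whose submissions agree.

Chen et al. [1] developed this remedy into a complete marketplace for normal mean estimation. The cheapest contributor collects $N-1$ points at cost $c_1$ each, and the second cheapest collects one point at cost $c_2$. Both are charged for the squared difference between their reported means. Honest behavior is a NE, and no mechanism can make data collection a dominant strategy.

The distance between these two solution concepts matters. Suppose both contributors collect nothing and submit zeros. Their means agree perfectly, so this is also a NE. Buyers pay more than the honest price for worthless data, and the first contributor gains $c_1(N^2-1)$ relative to honesty. Punishing suspiciously good agreement does not settle the matter. Two contributors who can talk can produce reports with exactly the honest joint distribution, and no statistical test can then detect anything.

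This leads to our question: *without any ground truth, can a sale be evidence that the data were collected, whichever equilibrium the contributors play?*

### 1.1 Summary of Contributions

**Problem Formalism.** In §2 we give the two contributors of [1] a shared random seed, adaptive sampling, and free communication before, during and after collection. We use a known Gaussian prior in place of the worst case over $\mu$. To the four market constraints of [1] we add *certification*: in every NE, a sale of $N$ points implies that at least $N$ real points were collected.

**Impossibility Results.** In §3 we mark the limits of any such guarantee. No mechanism withstands a third party who privately deals simulated datasets. None can stop both contributors from reflecting their data about the prior mean. Under worst-case utilities, a broad class of mechanisms pays almost in full in an approximate equilibrium with only two real points.

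**Mechanism Design.** Our main result (Theorem 3) is a mechanism with bounded payments that meets all five requirements. Its honest equilibrium has the welfare $\mathrm{OPT}-(c_2-c_1)$ of [1]. A single point from the second contributor is thus enough to certify all $N$ points. Honesty also maximizes the contributors' total utility over all equilibria. Every equilibrium that ties with it sells the mean of $N$ real points, up to the unavoidable reflection.

*Key algorithmic insights and analysis.* A contributor may either submit data or *object* by filing her own forecast of her partner's report. She submits only if she is exactly as uncertain about that report as an honest contributor would be.

One might try to count samples by bounding the information shared by the two contributors. This cannot work here, because the mutual information between the honest datasets is below a constant independent of $N$. We prove a rigidity property instead. After any conversation that ends in a sale, each reported mean is an affine function of the contributor's real sample sum. The product of the two slopes is determined by the number of real points. With too few points, one slope is too small, and the other contributor profits by buying one more point and objecting.

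**Approximate Equilibria.** In §5 we remove the assumptions of exact equilibrium and Gaussian prior, at the price of an even split of the work and a large constant factor. The contributors may then also share arbitrary information about $\mu$, such as a common generative model.

### 1.2 Related Work

**Incentivizing Truthful Data Reporting.** Comparisons between contributors support an honest equilibrium in estimation [2], collaborative learning [3, 4] and data markets [1]. Clinton et al. [5] extend this to general distributions, exactly with a known prior and approximately without one. These results concern the honest equilibrium and do not bound the amount of real data in other equilibria. Work on delegation and verification gives the principal a trusted test set, the realized state, or a way to inspect the data [6, 7, 8].

**Equilibrium Selection in Peer Prediction.** Scoring the forecast implied by a report is due to Miller et al. [9]. The closest work to ours makes truth-telling the best-paid equilibrium [10, 11, 12], for agents whose signals are given and who do not converse. According to [11], Jurca and Faltings [10] asked whether this is possible when agents coordinate after seeing their signals. We take from [11] the use of a payment term that depends only on other agents' reports. Exposing a deception through a bet is a familiar idea in Bayesian implementation [13].

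Gao et al. [14] show that shared cheap signals defeat mechanisms that do not know the signal distribution. Our broker does know it. The recent Speakeasy mechanism [15] audits reports using cheap signals held by the principal, whereas our broker holds no signal. To our knowledge, no earlier mechanism certifies an endogenous sample size in all equilibria without trusted data.

**Cheap Talk and Secure Sampling.** Two parties cannot generate arbitrary private correlations by talking [16, 17], and we use the standard product structure of their conversations. Larger groups can replace a mediator [18]. So can two computationally bounded parties, using cryptography [19]. Noisy correlations can also serve as raw material for secure computation [20], which suggests that a few real points might be stretched into many fake ones. Theorem 3 shows that they cannot be when each party can buy more. Our rigidity statement is similar in spirit to quantum self-testing [21].

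## 2 PROBLEM SET UP

### 2.1 Description of the Marketplace

We normalize $\sigma=1$. The unknown mean has a publicly known prior $\Pi=\mathcal N(0,1/h)$ with $h>0$. Contributors pay known costs $0<c_1\le c_2\le\cdots$ per sample from $\mathcal N(\mu,1)$. Only contributors 1 and 2 take part in our mechanism. When $i$ is one of them, $j$ denotes the other.

**Interaction Protocol.**

1. *Mechanism design.* The broker publishes a mechanism and asks contributor $i$ for $N_i$ points.
2. *Shared seed.* Both contributors see a random seed $T_0$. Each also has a private seed $\omega_i$. The seeds are independent of each other, of $\mu$, and of the data.
3. *Collection and conversation.* There are $r$ rounds, where $r$ is any finite number and is unknown to the broker. In each round, each contributor collects as many points as she likes, and then the two exchange messages.
4. *Reporting.* Each contributor may collect further points. The two then report to the broker simultaneously.
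5. *Sale and payment.* The broker allocates data, charges $p_b$ to each buyer $b$, and pays $\pi_i$ to contributor $i$.

Points are collected one at a time, and the decision to continue may depend on everything seen so far. Stopping rules must be almost surely finite from every history and for every value of $\mu$. Seeds and messages lie in standard Borel spaces, so a message may contain a whole dataset. Strategies are measurable and have no computational restrictions.

**Contributors.** The *transcript* $T$ consists of $T_0$ and all messages. Let $n_i$ be the number of real points that $i$ collects, and let $S_i$ be their sum. Her *view* $V_i$ consists of $T$, $\omega_i$ and her real points. Her utility is $\mathbb E[\pi_i-c_in_i]$, where the expectation includes the prior. There are no side payments or binding agreements.

A contributor is *well-behaved* if she sends blank messages, ignores what she receives, collects $N_i$ points, and submits them unchanged.

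**Buyers.** As in [1], buyers are not strategic and estimate $\mu$ by the sample mean. Buyer $b$ has expected value $v_b(m)\in[0,1]$ for $m$ genuine points. Let $N$ maximize $\sum_b v_b(m)-c_1m$, and put
$$B=\sum_b v_b(N),\qquad \mathrm{OPT}=B-c_1N .$$
For requests with $N_1+N_2=N$, the gain from honest trade is
$$\Gamma=B-c_1N_1-c_2N_2 .$$
We assume $N\ge2$ and $\Gamma>0$. The split $(N_1,N_2)=(N-1,1)$ gives $\Gamma=\mathrm{OPT}-(c_2-c_1)$.

### 2.2 The Mechanism Design Problem

**Market Constraints.** The first four requirements are those of [1], with expectations taken under the prior. The fifth is new.

1. *Budget balance (BB):* $\sum_b p_b=\pi_1+\pi_2$ for all reports.
2. *Individual rationality for contributors (IRC):* under well-behaved play, both utilities are nonnegative.
3. *Incentive compatibility for contributors (ICC):* well-behaved play is a NE.
4. *Individual rationality for buyers (IRB):* under well-behaved play, no buyer's expected price exceeds her expected value.
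5. *Certification:* in every NE, almost surely, data are sold only if $n_1+n_2\ge N$.

Welfare is the buyers' total expected value minus the expected collection cost. As in [1], realized prices and payments may be negative.

## 3 IMPOSSIBILITY RESULTS

The following results explain our assumptions and the form of our guarantees. They are proved in Appendix C.

**Theorem 1.** *Consider any mechanism that satisfies ICC and makes deterministic requests, totaling $N\ge1$ points, to any set of contributors.*

*(i) At least two contributors are asked to collect, so the honest cost is at least $c_1(N-1)+c_2$.*

*(ii) It is also a NE for everyone to collect the requested points and submit their negatives. Expected payments are unchanged.*

*(iii) If a nonstrategic third party can privately give each contributor a simulated dataset, then there is a NE with the honest expected payments in which no data are collected.*

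Part (i) is the Bayesian form of an observation in [1]. The next theorem concerns the utility used there, $\inf_\mu\mathbb E_\mu[\pi_i-c_in_i]$. Its hypothesis is what a proof of ICC by least favorable priors provides.

**Theorem 2.** *Consider a two-contributor mechanism with bounded payments and worst-case utilities. Let $\pi_i^*=\inf_\mu\mathbb E_\mu[\pi_i]$ under well-behaved play. Suppose that for each $i$ and $\eta>0$ there is a prior under which no rule for turning $N_i$ real points into a report earns more than $\pi_i^*+\eta$ against a well-behaved partner.*

*Then for every $\eta>0$ there is a strategy profile in which each contributor $i$ collects one point, submits $N_i$ fabricated points, and has worst-case expected payment at least $\pi_i^*-\eta$. No deviation gains her more than $c_i+2\eta$.*

## 4 METHODS AND ANALYSIS

Write $H=h+N$. An honest contributor $i$ with sample mean $x$ believes that her honest partner's sample mean has law $\mathcal N(\rho_ix,s_i^2)$, where
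$$\rho_i=\frac{N_i}{h+N_i},\qquad s_i^2=\frac1{h+N_i}+\frac1{N_j}.$$

Each report will have an *outcome* in $\mathbb R\cup\{\bot\}$, where $\bot$ stands for an objection. Define a kernel on outcomes by
$$\kappa_i(x,y)=e^{-(x-y)^2/(2s_i^2)},\qquad \kappa_i(x,\bot)=\kappa_i(\bot,x)=0,\qquad \kappa_i(\bot,\bot)=1,$$
for real $x,y$. A forecast $q$ of an outcome $o$ incurs the kernel loss [22]
$$L_i(q,o)=1-2\int\kappa_i(x,o)\,q(dx)+\iint\kappa_i\,dq\,dq\ \in[0,2].$$
This loss is strictly proper. A correct Gaussian forecast with variance $s_i^2/x$ has expected loss $1-\psi(x)$, where $\psi(x)=\sqrt{x/(x+2)}$ (Appendix A). Set
$$w_i=\frac{s_i^2N_j^2}{H(H+1)},\qquad K_i=\frac{c_i}{\psi(1+w_i)-\psi(1)},\qquad F_i=c_iN_i+\Gamma\frac{N_i}{N}.$$

> **Algorithm 1 (Mechanism)**
>
> 1. **Input:** requests $N_1,N_2\ge1$ with $N_1+N_2=N$.
> 2. Each contributor $i$ either *submits* $N_i$ points or *objects* by naming a distribution $q_i$ on $\mathbb R\cup\{\bot\}$.
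> 3. If $i$ submits, let $o_i$ be her reported mean and set $q_i=\mathcal N(\rho_io_i,s_i^2)$. If she objects, set $o_i=\bot$.
> 4. If both submit, a *sale* occurs and every buyer receives all $N$ points. Otherwise buyers receive no data.
> 5. Pay contributor $i$
> $$\pi_i=\big(F_i+K_i(1-\psi(1))\big)\,\mathbb 1\{o_j\ne\bot\}-K_iL_i(q_i,o_j).\tag{1}$$
> 6. Charge buyer $b$ the price $p_b=\dfrac{v_b(N)}{B}(\pi_1+\pi_2)$.

**Design Choices.** The first term of (1) depends only on the partner's report. A contributor therefore loses nothing by objecting, although her objection cancels her partner's reward. She objects whenever she can improve on the honest forecast. The stake $K_i$ makes one additional point worth exactly $c_i$ to an honest contributor, and $F_i$ is her expected payment.

**Theorem 3.** *In the model of §2, Algorithm 1 has the following properties.*

*(a) It satisfies BB, IRC, ICC and IRB. Its well-behaved welfare is $\Gamma$, which equals $\mathrm{OPT}-(c_2-c_1)$ for the split $(N-1,1)$.*

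*(b) It satisfies certification. In every NE, almost surely one of two things happens. Either both contributors object and no money moves, or a sale occurs and*
$$n_1\ge1,\qquad n_2\ge1,\qquad n_1+n_2\ge N .$$

*(c) For the split $(N-1,1)$, the contributors' total utility in every NE is at most its well-behaved value $\Gamma$. If equality holds, then almost surely a sale occurs, exactly $N$ real points are collected, and the mean of the sold dataset is $\pm$ the mean of the real points. The sign is determined by the transcript.*

*(d) Suppose there are no messages and no shared seed. Then in every NE, either both contributors always object, or $n_i=N_i$ and $(o_1,o_2)=\pm(S_1/N_1,\,S_2/N_2)$ almost surely, for one fixed sign.*

The proof is in Appendix B.

**Discussion.**

*1) Optimality.* By Theorem 1(i), the split $(N-1,1)$ has the least cost allowed by ICC alone among deterministic requests. Certification adds nothing to it. The sign in (c) and (d) cannot be removed, by Theorem 1(ii).

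*2) Collection and delivery.* Part (b) certifies that data were collected. Part (c) adds that any distortion of the sold mean, other than reflection, strictly lowers the contributors' total utility. Only means are constrained, since buyers use nothing else. The equilibrium in which both object remains, and it earns zero.

*3) Strict effort.* An honest contributor is indifferent between $N_i$ and $N_i+1$ points. Replacing $w_i$ by $(1+\delta)w_i$ for a small enough $\delta\in(0,1/H)$ makes $N_i$ her unique best sample size. Part (b) survives this change. Its proof then gives $(h+n_1+n_2+1)(1+\delta)\ge H+1$, and $n_1+n_2$ is an integer.

### 4.1 Proof Sketch of Certification in Theorem 3

Fix a NE and a transcript after which a sale occurs. Put $H'=h+n_1+n_2$.

**Step 1.** Conversation only multiplies the joint law of the real data by one factor for each contributor (Lemma 1). It cannot alter the term that couples their data.

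**Step 2.** Neither contributor objects, so each holds exactly the honest forecast of the other's report (Lemmas 2 and 3).

**Step 3.** These Gaussian forecasts force $n_i$ to be determined by the transcript, and they force $o_i=\alpha_iS_i+\beta_i$. Comparing the coupling terms of the real and reported data gives (Lemma 4)
$$\alpha_1\alpha_2N_1N_2H'=H.\tag{2}$$

**Step 4.** If $|\alpha_j|$ is small, then $o_j$ reveals a lot about $\mu$, so one more point helps $i$ to predict it. Since she does not buy that point (Lemma 5),
$$\alpha_j^2N_j^2\,H'(H'+1)\ge H(H+1),\qquad j=1,2.\tag{3}$$

Multiplying the two inequalities in (3) and using (2) gives $H'+1\ge H+1$. This is $n_1+n_2\ge N$.

## 5 APPROXIMATE EQUILIBRIA AND ARBITRARY PRIORS

Theorem 3 uses exact best responses and a correctly specified prior. With an even split, a weaker form of certification needs neither.

In this section the pair $(\mu,T_0)$ may have any commonly known joint law, so the shared seed can carry information about $\mu$. The number $h$ is only a parameter of the mechanism. Call a profile an *$\varepsilon$-equilibrium* if no contributor $i$ can gain more than $\varepsilon c_iN$ by deviating.

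**Theorem 4.** *Run Algorithm 1 with $N_1=N_2=N/2$, where $N\ge160$ and $0<h\le N/2$. There is an absolute constant $C$ such that, for every law of $(\mu,T_0)$ and every $\varepsilon$-equilibrium,*
$$\mathbb P(o_1\ne\bot)+\mathbb P(o_2\ne\bot)\le C\left(\frac{\mathbb E[n_1+n_2]}{N}+\varepsilon\right).$$

A constant probability of sale thus requires $\Omega(N)$ real points in expectation, once $\varepsilon$ is below a suitable constant. Theorem 2 shows that the corresponding statement fails under worst-case utilities.

The proof is in Appendix D. It gives $C=128{,}000$, which we have not tried to optimize. The theorem protects buyers under a misspecified prior, but it does not promise that trade occurs there.

## 6 CONCLUSION AND DISCUSSION

A broker with no data can certify the sample size behind a sale, in every equilibrium and at no additional collection cost. The evidence is that neither contributor chose to object. Two parties cannot remain suitably uncertain about each other's reports without paying for the data.

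The guarantee relies on independent self-interest and on the absence of a dealer. It does not cover a cartel with binding agreements. We also expect it to fail for computationally bounded contributors, who could emulate a dealer cryptographically [19]. Two questions remain open: whether Theorem 4 holds with a sharp constant, and which statistical models beyond the normal mean admit exact certification.

## A REVIEW OF KERNEL SCORES

For a finite signed measure $\nu$ on $\mathbb R\cup\{\bot\}$, let $\|\nu\|_i^2=\iint\kappa_i\,d\nu\,d\nu$. This is $\nu(\{\bot\})^2$ plus a positive multiple of $\int|\hat\nu(u)|^2e^{-s_i^2u^2/2}\,du$, where $\hat\nu$ is the Fourier transform of $\nu$ restricted to $\mathbb R$. Hence $\|\cdot\|_i$ is an inner-product norm.

We have $L_i(q,o)=\|q-\delta_o\|_i^2$. For probability measures $p$ and $q$, expanding the square gives
$$\mathbb E_{o\sim p}L_i(q,o)=\|q-p\|_i^2+1-\|p\|_i^2.\tag{4}$$
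So $q=p$ is the unique best forecast. If $p$ is Gaussian with variance $s_i^2/x$, then $\|p\|_i^2=(1+2/x)^{-1/2}=\psi(x)$. The function $\psi$ is strictly increasing and strictly concave.

Finally, write $p-q=\mathrm{TV}(p,q)\,(p'-q')$ with $p',q'$ probability measures. Since $0\le\kappa_i\le1$, we have $\|p'-q'\|_i^2\le2$. Pinsker's inequality then gives
$$\|p-q\|_i^2\le2\,\mathrm{TV}(p,q)^2\le\mathrm{KL}(p\,\|\,q).\tag{5}$$

## B PROOF OF THEOREM 3

We represent contributor $i$'s source as an infinite tape of i.i.d. $\mathcal N(\mu,1)$ entries, which she reads in order. Put
$$\xi_i=(n_i,S_i,o_i),\qquad e_\mu(\xi_i)=\exp(\mu S_i-\mu^2n_i/2).$$
For a fixed strategy profile, let $\lambda_i^t$ be the conditional law of $\xi_i$ given $T=t$ when the mean is $0$.

### B.1 What Conversation Can Do

**Lemma 1.** *For every strategy profile, the views $V_1$ and $V_2$ are independent given $(\mu,T)$. Moreover, almost surely:*

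*(i) given $T=t$, the law of $(\mu,\xi_1,\xi_2)$ is proportional to $e_\mu(\xi_1)e_\mu(\xi_2)\,\Pi(d\mu)\,\lambda_1^t(d\xi_1)\,\lambda_2^t(d\xi_2)$;*

*(ii) given $V_i$, the law of $(\mu,\xi_j)$ is proportional to $e_\mu(\xi_i)e_\mu(\xi_j)\,\Pi(d\mu)\,\lambda_j^T(d\xi_j)$;*

*(iii) given both views, $\mu\sim\mathcal N\big((S_1+S_2)/H',\,1/H'\big)$, where $H'=h+n_1+n_2$.*

*Proof.* Let $X_i$ consist of $\omega_i$ and tape $i$. For each value of $\mu$, the variables $X_1$ and $X_2$ are independent given $T_0$. Each message is a function of one $X_i$ and the earlier transcript. Conditioning on such a function preserves conditional independence. By induction, $X_1$ and $X_2$ are independent given $(\mu,T)$. So are the views, since $V_i$ is a function of $(X_i,T)$.

On the event $\{n_1=a,\,n_2=a'\}$, the play is determined by the seeds and the first $a$ and $a'$ tape entries. Summing over $a$ and $a'$ shows that the law of $(V_1,V_2)$ under mean $\mu$ has density $e_\mu(\xi_1)e_\mu(\xi_2)$ with respect to its law under mean $0$. Under mean $0$, the views are independent given $T$. Bayes' formula now gives (i)–(iii). ∎

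### B.2 Proof of Part (a)

**(BB):** The shares $v_b(N)/B$ sum to one.

**(ICC):** Suppose $j$ is well-behaved and $i$ uses any strategy. Given $V_i$, the mean $\mu$ is Gaussian with precision $h+n_i$, regardless of the stopping rule. So $o_j$ is Gaussian with variance $s_i^2/x_i(n_i)$, where
$$x_i(n)=s_i^2\Big(\frac1{h+n}+\frac1{N_j}\Big)^{-1}=s_i^2\Big(N_j-\frac{N_j^2}{h+n+N_j}\Big).$$
By (1) and (4), her utility is at most $\mathbb E f(n_i)$, where
$$f(n)=F_i+K_i\big(\psi(x_i(n))-\psi(1)\big)-c_in .$$
The function $x_i$ is increasing and concave, so $f$ is strictly concave. Also $x_i(N_i)=1$ and $x_i(N_i+1)=1+w_i$. The choice of $K_i$ therefore gives $f(N_i)=f(N_i+1)$, and this is the maximum of $f$ over the integers. A well-behaved contributor has a correct forecast and obtains $f(N_i)$.

**(IRC):** Her utility is $f(N_i)=\Gamma N_i/N>0$.

**(IRB) and welfare:** Expected payments total $F_1+F_2=B$. So buyer $b$'s expected price is $v_b(N)$, which equals her value. Welfare is $B-c_1N_1-c_2N_2=\Gamma$. ∎

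### B.3 Proof of Part (b)

Fix a NE.

**Lemma 2.** *Almost surely, $q_i$ is the conditional law of $o_j$ given $V_i$.*

*Proof.* Contributor $i$ can play as before and then object with this conditional law. Doing so changes neither $o_j$, nor her cost, nor the first term of (1). By (4), it is strictly profitable unless the claim holds. ∎

**Lemma 3.** *For almost every $t$, given $T=t$, either both contributors object almost surely or both submit almost surely. In the second case, $(o_1,o_2)$ has the same law as under well-behaved play.*

*Proof.* Suppose $i$ submits with positive probability given $t$. By Lemma 2, at such views her posterior assigns probability zero to $o_j=\bot$. By Lemma 1, this posterior and the law of $\xi_j$ given $t$ both have the same null sets as $\lambda_j^t$. Hence $j$ submits almost surely given $t$. Exchanging the roles of $i$ and $j$ gives the dichotomy.

Suppose both submit. Given $t$, Lemma 2 shows that
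$$o_2\mid o_1\sim\mathcal N(\rho_1o_1,s_1^2),\qquad o_1\mid o_2\sim\mathcal N(\rho_2o_2,s_2^2).$$
The law of $o_1$ is therefore stationary for a Gaussian autoregression with coefficient $\rho_1\rho_2<1$. Such a chain has only one stationary law, so the two conditional laws determine the joint law. The well-behaved law has the same conditionals. ∎

Call $t$ a *sale transcript* in the second case.

**Lemma 4 (Rigidity).** *For almost every sale transcript $t$, given $T=t$, each $n_i$ is almost surely equal to a positive constant. Moreover, $o_i=\alpha_iS_i+\beta_i$ almost surely, for constants $\alpha_i\ne0$ and $\beta_i$ that depend on $t$ and satisfy (2).*

*Proof.* Fix $t$ and consider contributor 1. For an integer $\ell\ge0$ and $S\in\mathbb R$, define the measure
$$\nu_{\ell,S}(d\mu,d\xi_2)=e^{\mu S-\mu^2\ell/2}\,e_\mu(\xi_2)\,\Pi(d\mu)\,\lambda_2^t(d\xi_2).$$
Let $A_\ell$ be the set of $S$ for which $\nu_{\ell,S}$ is finite and, after normalization, makes $o_2$ Gaussian with variance $s_1^2$. For $S\in A_\ell$, let $m_\ell(S)$ be the mean of that Gaussian. Lemmas 1(ii) and 2 show that, almost surely given $t$,
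$$S_1\in A_{n_1}\qquad\text{and}\qquad\rho_1o_1=m_{n_1}(S_1).\tag{6}$$

Let $\ell$ be the smallest value that $n_1$ takes with positive probability given $t$. By Lemma 3, $o_1$ has no atoms, so $m_\ell$ takes uncountably many values. Choose $S^-<S^0<S^+$ in $A_\ell$. Let $\theta_y$ be the conditional law of $\mu$ given $o_2=y$ under the normalized $\nu_{\ell,S^0}$.

Take any $\ell'$ and $S\in A_{\ell'}$. We compute the density of the $o_2$-marginal of $\nu_{\ell',S}$ with respect to that of $\nu_{\ell,S^0}$ in two ways: by conditioning on $o_2$, and as a ratio of Gaussian densities. For Lebesgue-almost every $y$, this gives
$$\int e^{\mu(S-S^0)-\mu^2(\ell'-\ell)/2}\,\theta_y(d\mu)=C_{\ell',S}\,\exp\!\Big(y\,\frac{m_{\ell'}(S)-m_\ell(S^0)}{s_1^2}\Big),\tag{7}$$
where $0<C_{\ell',S}<\infty$ does not depend on $y$.

*The report is affine.* Take three points of $A_\ell$ with $S^b=(1-\tau)S^a+\tau S^c$ and $0<\tau<1$. For $\ell'=\ell$, the left side of (7) is log-convex in $S$, by Hölder's inequality. Hence
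$$y\,\big[m_\ell(S^b)-(1-\tau)m_\ell(S^a)-\tau m_\ell(S^c)\big]$$
is bounded above by a constant for almost every $y$. Letting $y\to+\infty$ and $y\to-\infty$ shows that the bracket is zero. So $m_\ell$ is affine on $A_\ell$. It is not constant, so we may write its slope as $gs_1^2$ with $g\ne0$.

*The sample size is constant.* Applying (7) with $\ell'=\ell$ and $S=S^\pm$ gives
$$\int e^{(S^\pm-S^0)(\mu-gy)}\,\theta_y(d\mu)=C_{\ell,S^\pm}$$
for almost every $y$. The coefficients $S^\pm-S^0$ have opposite signs. By Markov's inequality, the laws of $\mu-gy$ under $\theta_y$ are tight, uniformly over a set of $y$ of full measure. Along this set, $|\mu|\to\infty$ in $\theta_y$-probability as $|y|\to\infty$.

Suppose that $S\in A_{\ell'}$ for some $\ell'>\ell$. The integrand in (7) is then bounded and vanishes as $|\mu|\to\infty$. So the left side of (7) tends to zero both as $y\to+\infty$ and as $y\to-\infty$, outside a null set. The right side cannot tend to zero in both directions. Hence $A_{\ell'}$ is empty for all $\ell'>\ell$.

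By (6), $n_1=\ell$ and $o_1=\alpha_1S_1+\beta_1$ almost surely, with $\alpha_1\ne0$. Since $o_1$ is not constant, $\ell\ge1$. The same argument applies to contributor 2.

*The product of the slopes.* Now $H'$ is constant given $t$. Integrating out $\mu$ in Lemma 1(i) yields a factor $\exp\big((S_1+S_2)^2/(2H')\big)$. So the law of $(S_1,S_2)$ given $t$ is $e^{S_1S_2/H'}$ times a product measure. The law of $(o_1,o_2)$ is therefore
$$\exp\!\Big(\frac{o_1o_2}{\alpha_1\alpha_2H'}\Big)\ \text{ times a product measure.}$$
Under well-behaved play, the same computation gives $\exp(o_1o_2N_1N_2/H)$ times a product measure. By Lemma 3, these are the same nondegenerate Gaussian law. A function $e^{\gamma xy}$ is almost everywhere of the form $f_1(x)f_2(y)$ only if $\gamma=0$. The two coefficients of $o_1o_2$ therefore agree, which is (2). ∎

The constants in Lemma 4 are measurable functions of $t$, since they can be expressed through conditional moments.

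**Lemma 5 (One more point).** *Inequality (3) holds for almost every sale transcript.*

*Proof.* Suppose that after a sale transcript, just before reporting, contributor $i$ collects one more point $Z$. By Lemma 1(iii), given both views,
$$Z\sim\mathcal N\Big(\frac{S_i+S_j}{H'},\ 1+\frac1{H'}\Big),\qquad\text{where } S_j=\frac{o_j-\beta_j}{\alpha_j}.$$
She knows $S_i$ and the transcript, and hence $H'$, $\alpha_j$ and $\beta_j$. So $Z$ is an observation of $o_j$ with independent Gaussian noise of variance $\alpha_j^2H'(H'+1)$.

By Lemma 2, her belief about $o_j$ before seeing $Z$ is Gaussian with variance $s_i^2$. Afterwards it is Gaussian with variance $s_i^2/(1+w)$, where
$$w=\frac{s_i^2}{\alpha_j^2H'(H'+1)}.$$
By objecting with the updated belief, she changes her expected utility by $K_i(\psi(1+w)-\psi(1))-c_i$. This is positive exactly when $w>w_i$, that is, when (3) fails. She can use this deviation on just those transcripts. They must therefore have probability zero. ∎

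We can now prove (b). After a sale transcript, (2) and (3) give
$$H^2(H'+1)^2=(\alpha_1\alpha_2N_1N_2H')^2(H'+1)^2\ge H^2(H+1)^2 .$$
Hence $n_1+n_2\ge N$, and $n_1,n_2\ge1$ by Lemma 4. After any other transcript, both contributors object. Lemma 2 then gives $q_1=q_2=\delta_\bot$, so every payment and price is zero. ∎

### B.4 Proof of Part (c)

After a sale transcript, contributor $i$'s forecast is correct, so her expected payment is $F_i$. By (b), the total cost of a sale is
$$c_1(n_1+n_2)+(c_2-c_1)n_2\ge c_1N+(c_2-c_1).$$
Total utility is therefore at most $\Gamma\cdot\mathbb P(\text{sale})\le\Gamma$.

Suppose equality holds. Then almost surely a sale occurs and $H'=H$. By (3), $|\alpha_iN_i|\ge1$ for both $i$. By (2), the product of $\alpha_1N_1$ and $\alpha_2N_2$ is $1$. So $\alpha_i=\varsigma/N_i$ for a common sign $\varsigma=\varsigma(T)$, and
$$N_1o_1+N_2o_2=\varsigma\,(S_1+S_2)+\beta(T)$$
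for some function $\beta$.

By Lemma 3, the left side has law $\mathcal N(0,NH/h)$ given $T$. Hence $\mathbb E(S_1+S_2)^2=NH/h+\mathbb E\beta^2$. By Lemma 1(iii),
$$\frac1h=\mathbb E\mu^2=\frac1H+\frac{\mathbb E(S_1+S_2)^2}{H^2}=\frac1h+\frac{\mathbb E\beta^2}{H^2}.$$
So $\beta=0$ almost surely, and the sold mean is $\varsigma(S_1+S_2)/N$. ∎

### B.5 Proof of Part (d)

The transcript is now constant, so a sale has probability zero or one. Suppose it has probability one. Then $n_i$, $\alpha_i$ and $\beta_i$ are constants, and $S_i$ is the sum of the first $n_i$ tape entries. By Lemma 3, the means, variances and correlation of $(o_1,o_2)$ equal their well-behaved values. This gives
$$\beta_i=0,\qquad \alpha_i^2N_i^2=\frac{N_i(h+N_i)}{n_i(h+n_i)},\qquad \prod_i\frac{n_i}{h+n_i}=\prod_i\frac{N_i}{h+N_i}.$$

Suppose $(n_1,n_2)\ne(N_1,N_2)$. The last identity then forces $n_i=N_i+d$ with $d\ge1$ for one contributor, and $n_j<N_j$ for the other. So $H'<H+d$, and
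$$\alpha_i^2N_i^2=\frac{N_i}{N_i+d}\cdot\frac{h+N_i}{h+N_i+d}<\frac{H+1}{H+1+d}\cdot\frac{H}{H+d}<\frac{H(H+1)}{H'(H'+1)}.$$
This contradicts (3). Thus $n_i=N_i$ and $\alpha_i=\pm1/N_i$. The two signs agree by (2). ∎

## C PROOFS OF THE IMPOSSIBILITY RESULTS

**Proof of Theorem 1.**

(i) Suppose only one contributor is asked to collect. She can draw a mean from $\Pi$ and simulate her dataset. The law of the reports is unchanged and her cost disappears, which contradicts ICC.

(ii) Negating $\mu$ and all tapes preserves their joint law. It turns any deviation from the reflected profile into a deviation from the well-behaved profile with the same utility.

(iii) The third party draws $\mu'\sim\Pi$ independently of $\mu$ and privately gives each contributor $N_i$ points from $\mathcal N(\mu',1)$. Everyone submits these points, collects nothing, and otherwise stays silent. Real points are independent of the dealt ones. Any deviation therefore amounts to a randomized rule applied to the $N_i$ dealt points. If such a rule raised the expected payment, applying it to $N_i$ real points would violate ICC. ∎

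**Proof of Theorem 2.** Let $|\pi_i|\le D$ with $D>0$, and let $\Pi_i$ be the prior supplied by the hypothesis for $i$ and $\eta$. The shared seed contains three independent items:

- a threshold $\tau$, uniform on $[-R,R]$, where $R=2D/\eta$;
- for each $i$, a dataset $Y^i$ drawn from the marginal law of $i$'s honest data under $\Pi_i$.

In *script $i$*, contributor $i$ submits $Y^i$. Her partner privately draws a dataset from the conditional law of honest data given $Y^i$ under $\Pi_i$, and submits it. Under either script, the reports have the honest law for some prior. Each contributor's expected payment is then at least her honest worst-case value.

In the profile, each contributor collects one real point $z_i$. She follows script 1 if $z_i<\tau$ and script 2 otherwise. The choice of script is independent of the scripted reports. For every $\mu$, the two choose different scripts with probability at most $\mathbb E|z_1-z_2|/(2R)\le1/R$. So $i$'s worst-case expected payment is at least $\pi_i^*-2D/R=\pi_i^*-\eta$.

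Now let contributor 1 deviate. As $\mu\to-\infty$, her partner follows script 1 with probability tending to one. Against script 1, real points are useless, and her report is a randomized rule applied to $Y^1$. By hypothesis, such a rule earns at most $\pi_1^*+\eta$. Since payments are bounded, her worst-case utility is at most $\pi_1^*+\eta$. Her gain is thus at most $c_1+2\eta$. For contributor 2, take $\mu\to+\infty$. ∎

## D PROOF OF THEOREM 4

With an even split, the two contributors have the same $s_i=s$, the same $\rho_i=\rho\ge1/2$, and the same norm $\|\cdot\|$. Write $\gamma_x=\mathcal N(\rho x,s^2)$ for the forecast attached to a submitted mean $x$. Since $w_i\le1/N$ and $\psi'(1)=\sqrt3/9<1/5$, concavity of $\psi$ gives
$$K_i\ge5c_iN.\tag{8}$$

We first show that independent reports cannot both support the honest forecasts.

**Lemma 6.** *Let $Q_1,Q_2$ be distributions on $\mathbb R\cup\{\bot\}$. Put $a_i=Q_i(\mathbb R)$ and*
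$$D_i=\int_{\mathbb R}\|\gamma_x-Q_j\|^2\,Q_i(dx).$$
*Then $D_1+D_2\ge(a_1+a_2)/400$.*

*Proof.* Rescale so that $s=1$. Then $\langle\gamma_x,\gamma_y\rangle=3^{-1/2}e^{-\rho^2(x-y)^2/6}$. Assume without loss of generality that $a_1\ge a_2$, and let $\delta=1/14$. It suffices to rule out $D_1+D_2<\delta^2a_1$, so suppose this holds.

Some $x$ then has $\|\gamma_x-Q_2\|<\delta$. Hence $Q_2(\{\bot\})<\delta$, and $a_1\ge a_2>13/14$. Since $D_2<\delta^2$, some $y$ has $\|\gamma_y-Q_1\|<\delta\sqrt{14/13}$. Therefore
$$\|Q_1\|^2<\big(3^{-1/4}+\delta\sqrt{14/13}\big)^2<0.70 .$$

On the other hand, let $X,X'$ be independent draws from $Q_1$ conditioned on $\mathbb R$. Then
$$\mathbb E\|\gamma_X-\gamma_{X'}\|^2\le2\,\mathbb E\|\gamma_X-Q_2\|^2<2\delta^2 .$$
Since $\rho\ge1/2$, this implies $\mathbb E\,e^{-(X-X')^2/24}>1-\sqrt3\,\delta^2$. Jensen's inequality for the twelfth power gives $\mathbb E\,e^{-(X-X')^2/2}>1-12\sqrt3\,\delta^2$. Hence
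$$\|Q_1\|^2\ge(13/14)^2\,(1-12\sqrt3\,\delta^2)>0.76,$$
a contradiction. ∎

Fix an $\varepsilon$-equilibrium. Payments are bounded, so $\mathbb E n_i<\infty$. Let $Q_i$ be the conditional law of $o_i$ given $(\mu,T)$, and define $a_i$ and $D_i$ from $Q_1,Q_2$ as in Lemma 6. Write $\bar a_i=\mathbb Ea_i=\mathbb P(o_i\ne\bot)$. The conditional independence in Lemma 1 holds for every law of $(\mu,T_0)$, by the same proof. So $Q_j$ is the forecast that $i$ would make if she knew $\mu$.

The next lemma shows that extra points approximate this knowledge, whatever the conversation was. Let $\hat\mu$ be the mean of the next $k$ unread entries on tape $i$. Then $\hat\mu-\mu\sim\mathcal N(0,1/k)$ is independent of $(\mu,V_1,V_2)$. Let $\hat Q_j$ be the law of $o_j$ given $(V_i,\hat\mu)$.

**Lemma 7.** $\ \mathbb E\|Q_j-\hat Q_j\|^2\le\mathbb E[n_j]/(2k)$.

*Proof.* The law of $o_j$ given $(\mu,V_i,\hat\mu)$ is $Q_j$. By (5), the left side is at most the conditional mutual information $I(o_j;\mu\mid V_i,\hat\mu)$.

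Let $P$ be the law of $(\mu,\hat\mu,V_1,V_2)$. Define a second law $\tilde P$ by drawing $(\mu,T_0,\hat\mu)$ as before, filling tape $i$ from $\mathcal N(\mu,1)$, filling tape $j$ from $\mathcal N(\hat\mu,1)$, and running the same strategies.

Under $\tilde P$, the pair $(\mu,X_i)$ is independent of $X_j$ given $(T_0,\hat\mu)$. As in Lemma 1, conditioning on the messages preserves this. So under $\tilde P$, the law of $o_j$ given $(\mu,V_i,\hat\mu)$ does not depend on $\mu$. The chain rule for KL divergence then gives
$$I(o_j;\mu\mid V_i,\hat\mu)\le\mathrm{KL}(P\,\|\,\tilde P).$$

Only the points read by $j$ enter the likelihood ratio, so
$$\mathrm{KL}(P\,\|\,\tilde P)=\mathbb E\Big[(\mu-\hat\mu)(S_j-n_j\mu)+\tfrac12n_j(\mu-\hat\mu)^2\Big]=\frac{\mathbb E n_j}{2k}.$$
The last step uses the independence of $\mu-\hat\mu$ from the play. The variable $S_j-n_j\mu$ is integrable by Wald's second identity. ∎

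Consider the following deviation. Whenever $i$ is about to submit, she collects $k$ more points and objects with $\hat Q_j$. This costs $c_ik\bar a_i$ in expectation.

By (4), her expected loss falls by $\mathbb E\big[\mathbb 1\{o_i\ne\bot\}\|\gamma_{o_i}-\hat Q_j\|^2\big]$. Since $\hat Q_j=\mathbb E[Q_j\mid V_i,\hat\mu]$, Pythagoras' identity and Lemma 7 show that this equals
$$\mathbb E\big[\mathbb 1\{o_i\ne\bot\}\big(\|\gamma_{o_i}-Q_j\|^2-\|Q_j-\hat Q_j\|^2\big)\big]\ \ge\ \mathbb ED_i-\frac{\mathbb En_j}{2k}.$$

The deviation gains at most $\varepsilon c_iN$. Dividing by $K_i$ and using (8),
$$\mathbb ED_i\le\frac{\mathbb En_j}{2k}+\frac{k\,\bar a_i}{5N}+\frac\varepsilon5 .$$
Summing over $i$ and applying Lemma 6,
$$\frac{\bar a_1+\bar a_2}{400}\le\frac{\mathbb E[n_1+n_2]}{2k}+\frac{k(\bar a_1+\bar a_2)}{5N}+\frac{2\varepsilon}5 .$$
Take $k=\lfloor N/160\rfloor$, which lies between $N/320$ and $N/160$. Rearranging gives
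$$\bar a_1+\bar a_2\le128{,}000\,\frac{\mathbb E[n_1+n_2]}{N}+320\,\varepsilon .\qquad∎$$
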